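# MULTICLASS PROJECTED CALIBRATION: SHORT PROOFS BY GAUSSIAN COMPARISON AND EXPONENTIAL WITNESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear head trained on frozen features can have zero cross-entropy gradient and still be miscalibrated. A recent paper analyzes this through three theorems: a criterion for stationarity to imply calibration, an estimation bound for projected smooth calibration, and a certificate for finitely many gradient steps. We give shorter proofs of all three at full strength. The criterion follows by testing one least-squares residual against exponential witnesses, and the argument does not need the original finite-support assumption. The estimation bound originally required ellipsoid packing and truncated chaining. Here it follows from one comparison with an explicit Gaussian process, which also removes the logarithmic gap between the upper and lower bounds. The statistical part of the certificate then reduces to a union bound.

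## 1 INTRODUCTION

In linear probing, the cross-entropy gradient measures the correlation between label residuals and features. Calibration concerns the correlation between those residuals and functions of the prediction. Anonymous (2027), called the *source paper* below, determines when the first controls the second and how much sampling adds to the error.

The source paper leads with its stationarity criterion. Its hardest proof is that of the estimation bound, on which its training certificate also depends. We therefore reprove all three theorems, keeping their numbering and assuming none of that paper's lemmas.

**The criterion from exponential witnesses (Theorem 2).** Regress a function of the prediction on the features, and perturb the label law by the residual. The perturbed law is stationary. If it is also calibrated, the residual is orthogonal to exponentials of the prediction and must vanish. This replaces the original vector-valued span condition, generic separating direction, Lipschitz interpolation, and conversion back to scalar spans. It works for every input marginal.

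**The estimation bound from one comparison (Theorem 1).** We attach an independent Gaussian variable to each rounded version of a Lipschitz function. Comparison with the resulting process separates the outer function from the projection direction. The outer function contributes a geometric series, and Cauchy–Schwarz handles the direction. Directions are never discretized, so the ellipsoid packing, product covers, chains, and truncation level of the original proof all disappear.

**The certificate from a union bound (Theorem 3).** We apply Theorem 1 directly on a net of weight matrices. No complexity bound for the joint class of predictors and witnesses is needed.

## 2 Related Work

Projected smooth calibration is due to Gopalan et al. (2024). The three statements we reprove are due to Anonymous (2027). We keep several of that paper's ideas: the label perturbation orthogonal to the features, the calibrated example with its fourth-moment estimate, and the deterministic parts of the certificate. Testing a conditional moment restriction with exponential weights is a classical device in econometrics (Bierens, 1990).

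The statistical difficulty is that a witness chooses both a direction and an outer function, whereas the usual contraction inequality treats a fixed outer function. Golowich et al. (2018) bound such compositions with a logarithmic loss. Maurer (2014) proves a Gaussian chain rule using the majorizing measure theorem. Chu & Raginsky (2023) remove the logarithmic loss for Rademacher averages, using the Bednorz–Latała theorem as well.

The closest argument to ours is Boedihardjo's (2024, Lemma 2.5) for max-sliced Wasserstein distances. It splits the increments into a direction part and an outer-function part, as we do. It then applies a product inequality for Talagrand's $\gamma_2$ functional, Dudley's bound, and the majorizing measure theorem. Logarithm-free bounds for Lipschitz functions of projections are therefore already known, with unspecified constants. Our contribution to that step is an elementary proof, with a constant small enough to recover the source paper's numerical inequalities.

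The ingredients of our comparison process are classical. The count of rounded Lipschitz functions goes back to Kolmogorov & Tikhomirov (1959) and also appears in the source paper. Comparison with Gaussian sums indexed by trees or partitions belongs to the theory developed by Fernique (1975) and Talagrand (1987). Our geometric series is the entropy sum of Dudley (1967) for the outer functions alone.

## 3 Problem Formulation

Let $K\ge2$, and let $(X,Y)\sim P$ have a one-hot label $Y\in\{e_1,\dots,e_K\}$ with conditional mean $\eta(X)$. We write $P(f)$ for expectation and $P_n(f)$ for the average over an i.i.d. sample $S=((X_i,Y_i))_{i=1}^n$. A logit map $g$ predicts $p_g=\mathrm{softmax}(g)$ in the simplex $\Delta^{K-1}$. It is *exactly calibrated* if $\mathbb E[Y\mid p_g(X)]=p_g(X)$.

For $m\ge0$, the scalar witnesses are

$$\mathcal H_m=\{p\mapsto\phi(a^\top p):\ \|a\|_\infty\le1,\ \|a\|_2^2\le m,\ \phi:[-1,1]\to[-1,1],\ \mathrm{Lip}(\phi)\le1\}.$$

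Every admissible direction satisfies $\|a\|_2^2\le\mu:=\min\{m,K\}$. For $w\in\mathcal W_m=\mathcal H_m^K$, set $F_{g,w}(x,y)=\langle y-p_g(x),w(p_g(x))\rangle$ and

$$\mathrm{psCE}_m(g)=\sup_{w\in\mathcal W_m}|P(F_{g,w})|,\qquad \widehat{\mathrm{psCE}}_m(g)=\sup_{w\in\mathcal W_m}|P_n(F_{g,w})|.$$

We denote their absolute difference by $\mathrm{gap}(g)$. A one-hot $y$ and a probability vector $p$ satisfy $\|y-p\|_1\le2$ and $\|y-p\|_2^2\le2$. In particular, $|F_{g,w}|\le2$ and $\mathrm{gap}(g)\le2$. The class $\mathcal W_m$ is closed under negation. It is also separable in the uniform norm, so the suprema are measurable.

A linear head has logits $W\varphi$, where $W\in\mathbb R^{K\times d}$. The measurable feature map $\varphi$ is fixed independently of $S$ and satisfies $\sup_x\|\varphi(x)\|_2^2\le\Lambda$ for some $\Lambda>0$. We use $W$ in place of $g$ in the notation above. The population and empirical means of the loss $\log\sum_je^{(W\varphi)_j}-\langle Y,W\varphi\rangle$ are $L(W)$ and $\widehat L(W)$. Both are convex, and

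$$\nabla L(W)=P\big((p_W-Y)\varphi^\top\big),\qquad\nabla\widehat L(W)=P_n\big((p_W-Y)\varphi^\top\big).\tag{1}$$

## 4 Estimation Error

The sampling error of a fixed predictor is governed by

$$\beta_n=\min\Big\{2,\ (1+28\sqrt\mu)\sqrt{2K/n}\Big\}.$$

**Theorem 1.** *Let $m\ge0$, and let $g$ be measurable and fixed independently of $S$. Then $\mathbb E\,\mathrm{gap}(g)\le2\beta_n$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathrm{gap}(g)\le2\beta_n+2\sqrt{\frac{2\log(1/\delta)}n}.\tag{2}$$

*For every $K\ge2$ and $n\ge2K^2$, there are a distribution and an exactly calibrated predictor with strictly positive probabilities such that*

$$\mathrm{psCE}_m=0,\qquad\mathbb E\,\widehat{\mathrm{psCE}}_m\ge\frac17\sqrt{\frac{\mu K}n}.\tag{3}$$

*Proof.* See Appendix A. □

For $\mu\ge1$ and $n\ge2K^2$, the worst expected gap is thus of order exactly $\sqrt{\mu K/n}$.

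**Recovering the original statement.** The source paper proves (3) with constant $1/12$, for odd $K\ge3$ and $1\le m\le K-1$. Its upper bound is

$$2\mathcal C_\mu(n)\sqrt{\frac{2K}n}+6\sqrt{\frac{2\log(2/\delta)}n},\qquad \mathcal C_\mu(n)=1+12\sqrt r\log\frac{en}r,\quad r=\min\{\mu,n\},$$

where $\mathcal C_0(n)=1$. This follows from (2), because

$$\beta_n\le\min\Big\{2,\ \mathcal C_\mu(n)\sqrt{2K/n}\Big\}.\tag{4}$$

At $\mu=0$, (4) is an equality. If $0<4\mu\le n$, then $r=\mu$ and $12\log(en/r)\ge12\log(4e)>28$. If $4\mu>n$, then $\mathcal C_\mu(n)\ge6\sqrt n$, so the right side of (4) equals $2$.

## 5 When Stationarity Implies Calibration

We now fix the input marginal, the features, and the head, and let only the conditional label law vary.

**Theorem 2.** *For any input marginal, any $W$, and any $m>0$, the following are equivalent.*

1. *Every conditional label law $\eta$ with $\nabla L(W)=0$ has $\mathrm{psCE}_m(W)=0$.*
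2. *For every bounded Borel function $f$ on $\Delta^{K-1}$, there is $b\in\mathbb R^d$ such that $f(p_W(X))=b^\top\varphi(X)$ almost surely.*

*Proof.* See Appendix B. □

When condition 2 fails, convexity makes $W$ a miscalibrated global minimizer for some label law.

**Recovering the original statement.** Suppose the marginal has finite support $x_1,\dots,x_M$ with positive masses, and let $\Phi$ have rows $\varphi(x_s)^\top$. Let $v_1,\dots,v_J\in\{0,1\}^M$ indicate the groups of support points that share a prediction. The vectors $(f(p_W(x_s)))_{s\le M}$ are exactly the linear combinations of the $v_j$. Condition 2 therefore says that $v_j\in\mathrm{col}(\Phi)$ for every $j$, which is the source paper's criterion.

**General marginals.** Condition 2 forces the law of $p_W(X)$ to have at most $d$ support points. Otherwise, disjoint neighborhoods of $d+1$ support points would give $d+1$ linearly independent indicators in the feature span. So if the predictions have infinite support, stationarity cannot guarantee calibration for all label laws. This settles, for bounded features, the continuous-support question left open in the source paper.

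## 6 Calibration After Finite Training

Fix a step size $0<\alpha\le2/\Lambda$ and a horizon $T\ge1$ independently of $S$. Gradient descent starts at $W_0=0$ and sets $W_{t+1}=W_t-\alpha G_t$, where $G_t=\nabla\widehat L(W_t)$.

The certificate uses the following quantities from the source paper. With $Q=I_K-\mathbf 1\mathbf 1^\top/K$, let

$$\rho_S(W)=\big(P_n\|Y-p_W\|_2^2\big)^{1/2},\qquad \varepsilon_{m,S}(W;B)=\sup_{w\in\mathcal W_m}\ \inf_{\|A\|_F\le B}\big(P_n\|Qw(p_W)-A\varphi\|_2^2\big)^{1/2},$$

where $A$ ranges over $\mathbb R^{K\times d}$. Put $R_T=\sqrt{2\alpha T\log K}$, $L_\mu=1/\sqrt2+\min\{\sqrt\mu,\sqrt2\}$, and

$$\begin{aligned}\Delta_n(R,\delta)={}&2\min\Big\{2,\mathcal C_\mu(n)\sqrt{2K/n}\Big\}+\frac2{\sqrt n}\\&+4\sqrt{\frac{2(K-1)d}n\log\big(1+2L_\mu R\sqrt{\Lambda n}\big)}+2\sqrt{\frac{2\log(1/\delta)}n}.\end{aligned}$$

**Theorem 3.** *Let $m\ge0$ and $\delta\in(0,1)$. On one event of probability at least $1-\delta$, for all $0\le t\le T$ and $B\ge0$,*

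$$\mathrm{psCE}_m(W_t)\le B\|G_t\|_F+\rho_S(W_t)\,\varepsilon_{m,S}(W_t;B)+\Delta_n(R_T,\delta),\tag{5}$$

$$\mathrm{psCE}_m(W_T)\le B\sqrt{\frac{2\log K}{\alpha T}}+\sqrt2\,\varepsilon_{m,S}(W_T;B)+\Delta_n(R_T,\delta).\tag{6}$$

*Proof.* See Appendix C. □

These are the original inequalities, with the same constants.

## 7 Discussion and Conclusion

For the stationarity criterion, the single outer function $t\mapsto e^{t-1}$ already detects every failure of calibration. For estimation, Gaussian comparison makes the dependence on the direction linear, so only the one-dimensional outer functions need counting. Each simplification also strengthens the result: the first removes finite support, and the second removes a logarithm.

We do not revisit the source paper's anchor operator, its specialized certificates, or its experiments, none of which the three theorems require. As in that paper, the lower bound concerns the empirical supremum and is not a minimax bound over all estimators.

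## APPENDIX GUIDE

| Appendix | Purpose | Depends on |
|---|---|---|
| A | Upper and lower estimation bounds | Four textbook inequalities, stated below |
| B | Stationarity criterion | Density of polynomials |
| C | Training certificate | Theorem 1 and a net of a Euclidean ball |

## A PROOFS OF THE ESTIMATION BOUNDS

Let $\gamma_1,\dots,\gamma_n$ be independent standard Gaussians, independent of $S$. We use four standard facts.

**(F1) Symmetrization** (Ledoux & Talagrand, 1991, Chapters 4 and 6). For a bounded class $\mathcal F=-\mathcal F$ that is separable in the uniform norm,
$$\mathbb E\sup_{f\in\mathcal F}|P_n(f)-P(f)|\le\frac{\sqrt{2\pi}}n\,\mathbb E\sup_{f\in\mathcal F}\sum_i\gamma_if(X_i,Y_i).$$

**(F2) Bounded differences** (Boucheron et al., 2013, Theorem 6.2). If replacing one observation changes $D(S)$ by at most $c$, then $D\le\mathbb ED+c\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.

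**(F3) Gaussian maxima** (Boucheron et al., 2013, Section 2.5). The maximum of $N$ standard Gaussians has expectation at most $\sqrt{2\log N}$.

**(F4) Sudakov–Fernique comparison** (Vershynin, 2018, Theorem 7.2.11). If finite centered Gaussian vectors $U,V$ satisfy $\mathbb E(U_s-U_t)^2\le\mathbb E(V_s-V_t)^2$ for all $s,t$, then $\mathbb E\max_sU_s\le\mathbb E\max_sV_s$.

Fact (F4) involves no covering or chaining, as its usual proof shows (Chatterjee, 2005). Take $U,V$ independent, and put $H=\sqrt{1-\theta}\,U+\sqrt\theta\,V$ and $\pi=\mathrm{softmax}(\lambda H)$ for $\lambda>0$. Gaussian integration by parts gives

$$\frac{d}{d\theta}\,\mathbb E\,\frac1\lambda\log\sum_se^{\lambda H_s}=\frac\lambda4\sum_{s,t}\mathbb E[\pi_s\pi_t]\,\big(\mathbb E(V_s-V_t)^2-\mathbb E(U_s-U_t)^2\big)\ge0.$$

Integrating over $\theta\in(0,1)$ and letting $\lambda\to\infty$ proves (F4).

### A.1 Witness complexity by Gaussian comparison

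Let $\Psi$ be the set of $1$-Lipschitz functions $\psi:[-1,1]\to\mathbb R$ with $\psi(0)=0$.

**Lemma A.1** (Lipschitz functions of a projection). *For $p_1,\dots,p_n$ in the Euclidean unit ball of $\mathbb R^K$ and $c\in\mathbb R^n$,*

$$\mathbb E\sup_{\psi\in\Psi,\ \|u\|_2\le1}\ \sum_i\gamma_ic_i\,\psi(u^\top p_i)\le22\,\|c\|_2.$$

*Proof.* By homogeneity, assume $\|c\|_2=1$. For $j\ge1$, define the level-$j$ *code* of $\psi$ as the integer vector

$$q_j(\psi)=\big(\lfloor2^j\psi(k2^{-j})\rfloor\big)_{k=-2^j}^{2^j}.$$

Its middle entry is zero and neighboring entries differ by at most one. Hence there are at most $3^{2^{j+1}}$ codes at level $j$. Functions with the same code differ by less than $2^{-j}$ on the grid. Every point is within $2^{-j-1}$ of the grid, so their uniform distance is less than $2^{1-j}$.

Take new independent standard Gaussians $\xi_{j,q}$, one for each level and code, and set

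$$Z_\psi=\sum_{j\ge1}2^{2-j}\,\xi_{j,q_j(\psi)}.$$

The series converges almost surely and in $L^2$. If $\psi\ne\psi'$, then $0<\|\psi-\psi'\|_\infty\le2$, so some $j\ge1$ satisfies $2^{1-j}\le\|\psi-\psi'\|_\infty\le2^{2-j}$. The two codes differ at that level. Since the levels are independent,

$$\mathbb E(Z_\psi-Z_{\psi'})^2\ge2\,(2^{2-j})^2\ge2\|\psi-\psi'\|_\infty^2.$$

Now compare the centered Gaussian processes

$$U_{\psi,u}=\sum_i\gamma_ic_i\,\psi(u^\top p_i),\qquad V_{\psi,u}=\sqrt2\,u^\top\sum_i\gamma_ic_ip_i+Z_\psi.$$

From $|\psi(u^\top p_i)-\psi'(u'^\top p_i)|\le|(u-u')^\top p_i|+\|\psi-\psi'\|_\infty$, we get

$$\mathbb E(U_{\psi,u}-U_{\psi',u'})^2\le2\sum_ic_i^2\big((u-u')^\top p_i\big)^2+2\|\psi-\psi'\|_\infty^2\le\mathbb E(V_{\psi,u}-V_{\psi',u'})^2.$$

On any finite set of pairs $(\psi,u)$, (F4), Cauchy–Schwarz, and (F3) therefore give

$$\begin{aligned}\mathbb E\max U\le\mathbb E\max V&\le\sqrt2\,\mathbb E\Big\|\sum_i\gamma_ic_ip_i\Big\|_2+\sum_{j\ge1}2^{2-j}\,\mathbb E\max_q\xi_{j,q}\\&\le\sqrt2+8\sqrt{\log3}\sum_{j\ge1}2^{-j/2}=\sqrt2+8(1+\sqrt2)\sqrt{\log3}<22.\end{aligned}$$

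The process $U$ is continuous on a separable index set, so monotone convergence extends the bound to the full supremum. □

### A.2 The upper bound

Write $p_i=p_g(X_i)$ and take $h(p)=\phi(a^\top p)\in\mathcal H_m$. For $\mu>0$, extend $\phi$ constantly beyond $\pm1$, and set $u=a/\sqrt\mu$ and $\psi(t)=(\phi(\sqrt\mu\,t)-\phi(0))/\sqrt\mu$. Then $\|u\|_2\le1$, $\psi\in\Psi$, and

$$h(p)=\phi(0)+\sqrt\mu\,\psi(u^\top p).$$

For $\mu=0$, only the constant term is present. Since $|\phi(0)|\le1$ and $\mathbb E|\sum_i\gamma_ic_i|=\sqrt{2/\pi}\,\|c\|_2$, Lemma A.1 yields

$$\sqrt{2\pi}\ \mathbb E_\gamma\sup_{h\in\mathcal H_m}\sum_i\gamma_ic_ih(p_i)\le\big(2+22\sqrt{2\pi\mu}\big)\|c\|_2\le2(1+28\sqrt\mu)\|c\|_2.\tag{A.1}$$

Let $D(S)=\sup_w|P_n(F_{g,w})-P(F_{g,w})|$, so that $\mathrm{gap}(g)\le\min\{2,D\}$. Apply (F1). Then, conditionally on $S$, apply (A.1) to each class $k$ with weights $c^{(k)}=(Y_{ik}-p_{ik})_{i\le n}$. This gives

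$$\mathbb ED\le\frac{2(1+28\sqrt\mu)}n\,\mathbb E\sum_{k=1}^K\|c^{(k)}\|_2\le2(1+28\sqrt\mu)\sqrt{\frac{2K}n},$$

where the last step uses Cauchy–Schwarz and $\sum_k\|c^{(k)}\|_2^2\le2n$. Replacing one observation changes $D$ by at most $4/n$. By (F2), $D\le\mathbb ED+2\sqrt{2\log(1/\delta)/n}$ with probability at least $1-\delta$. Both upper bounds in Theorem 1 follow. □

### A.3 The calibrated lower bound

We use the source paper's distribution. Shifting the outer function makes its pairing of classes unnecessary, and with it the restriction to odd $K$.

Let $X$ be uniform on $\{1,\dots,K\}$, and set $\eta(\ell)=p_\ell=(e_\ell+\mathbf 1/K)/2$. The coordinatewise logarithm $g(\ell)=\log p_\ell$ defines an exactly calibrated predictor, so $\mathrm{psCE}_m=0$. Put

$$S_{k\ell}=\sum_i\mathbf 1\{X_i=\ell\}(Y_{ik}-p_{\ell k}).$$

For output coordinate $k$, choose $a_\ell=\sqrt{\mu/K}\,\mathrm{sgn}(S_{k\ell})$, and let $\phi(t)$ be $t-a^\top\mathbf 1/(2K)$ clipped to $[-1,1]$. This witness is admissible, and $\phi(a^\top p_\ell)=a_\ell/2$. Hence

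$$\widehat{\mathrm{psCE}}_m\ge\frac1{2n}\sqrt{\frac\mu K}\sum_{k,\ell}|S_{k\ell}|.\tag{A.2}$$

Each $p_{\ell k}$ lies in $[1/(2K),\,1-1/(2K)]$, so

$$\sigma^2:=\mathbb ES_{k\ell}^2=\frac nK\,p_{\ell k}(1-p_{\ell k})\ge\frac{3n}{8K^2}\ge\frac34.$$

The summands of $S_{k\ell}$ are independent, centered, and bounded by one in absolute value. Thus $\mathbb ES_{k\ell}^4\le\sigma^2+3\sigma^4\le\frac{13}3\sigma^4$. Hölder's inequality gives

$$\mathbb E|S_{k\ell}|\ge\frac{\sigma^3}{(\mathbb ES_{k\ell}^4)^{1/2}}\ge\sqrt{\frac3{13}}\,\sigma\ge\frac{3\sqrt n}{\sqrt{104}\,K}.$$

Summing the $K^2$ terms in (A.2) proves (3), because $3/(2\sqrt{104})>1/7$. □

## B PROOF OF THE STATIONARITY CRITERION

Write $\Pi=p_W(X)$.

*Condition 2 implies condition 1.* Apply condition 2 to each coordinate of a witness $w$. This gives a matrix $A$ with $w(\Pi)=A\varphi(X)$ almost surely. By (1), $P(F_{W,w})=-\langle\nabla L(W),A\rangle_F$, which is zero at stationarity.

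*Condition 1 implies condition 2.* Given $f$, let $b^\top\varphi(X)$ be the $L^2$ projection of $f(\Pi)$ onto the span of the features. The residual $z=f(p_W)-b^\top\varphi$ is bounded and satisfies $\mathbb E[z(X)\varphi(X)]=0$. The logits are bounded, so the coordinates of $p_W$ are bounded away from zero. For small $\tau>0$,

$$\eta=p_W+\tau z\,(e_1-e_2)$$

is therefore a conditional label law. By (1), it has $\nabla L(W)=0$.

Whenever $\|a\|_2\le\min\{1,\sqrt m\}$, the witness $w(p)=\exp(a^\top p-1)\,e_1$ belongs to $\mathcal W_m$. Condition 1 makes its correlation vanish, so

$$\mathbb E\big[z(X)\exp(a^\top\Pi)\big]=0\qquad\text{for all $a$ near }0.$$

All variables are bounded, so we may differentiate repeatedly at $a=0$. It follows that $z(X)$ is orthogonal to every polynomial in $\Pi$. Polynomials are dense in $L^2$ of any Borel probability measure on the simplex, by the Weierstrass theorem and the density of continuous functions. Hence $\mathbb E[z(X)f(\Pi)]=0$, and

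$$\mathbb E[z(X)^2]=\mathbb E[z(X)f(\Pi)]-b^\top\mathbb E[z(X)\varphi(X)]=0.$$

This is condition 2. □

In the original finite-support setting, even the density step is unnecessary, since every function on a finite subset of $\mathbb R^K$ is the restriction of a polynomial.

## C PROOF OF THE TRAINING CERTIFICATE

The trajectory bound and the sample inequality below follow the source paper and are included for completeness. The simplification is in the uniform sampling step between them.

The softmax Jacobian at $p$ is $\Sigma_p=\mathrm{diag}(p)-pp^\top$. If an index $k$ is drawn from $p$, then $u^\top\Sigma_pu$ is the variance of $u_k$, and $\|\Sigma_pu\|_1$ is its mean absolute deviation. Therefore

$$\|\Sigma_pu\|_1^2\le u^\top\Sigma_pu\le\tfrac14\big(\max_ku_k-\min_ku_k\big)^2\le\tfrac12\|u\|_2^2.\tag{C.1}$$

**The trajectory.** By (C.1), the Hessian of $\widehat L$ has eigenvalues in $[0,\Lambda/2]\subseteq[0,1/\alpha]$. Each step thus lowers $\widehat L$ by at least $\alpha\|G_t\|_F^2/2$. Since $\widehat L(0)=\log K$ and $\widehat L\ge0$,

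$$\sum_{t<T}\|G_t\|_F^2\le\frac{2\log K}\alpha.$$

Cauchy–Schwarz gives $\|W_t\|_F\le\alpha\sum_{s<t}\|G_s\|_F\le R_T$. Also $\mathbf 1^\top G_t=0$. All iterates therefore lie in the $(K-1)d$-dimensional ball

$$\mathcal B=\{W:\ \mathbf 1^\top W=0,\ \|W\|_F\le R_T\}.$$

If $H_t$ is the Hessian averaged along step $t$, then $G_{t+1}=(I-\alpha H_t)G_t$. So the gradient norms do not increase, and

$$\|G_T\|_F^2\le\frac{2\log K}{\alpha T}.\tag{C.2}$$

**Uniform sampling error.** Each coordinate of a witness is bounded by one and is $1$-Lipschitz for the $\ell_1$ norm. Consequently,

$$|\langle y-p,w(p)\rangle-\langle y-p',w(p')\rangle|\le\|p-p'\|_1+\|y-p'\|_1\|p-p'\|_1\le3\|p-p'\|_1.$$

By (C.1), $\|p_W(x)-p_{W'}(x)\|_1\le\sqrt{\Lambda/2}\,\|W-W'\|_F$. Both calibration metrics are thus $3\sqrt{\Lambda/2}$-Lipschitz in $W$.

A Euclidean ball of radius $R$ and dimension $s$ has an $\epsilon$-net of at most $(1+2R/\epsilon)^s$ points (Vershynin, 2018, Corollary 4.2.13). Fix such a net of $\mathcal B$ with $\epsilon=(3\sqrt{\Lambda n/2})^{-1}$. Its size $N$ satisfies

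$$\log N\le(K-1)d\log\big(1+3\sqrt2R_T\sqrt{\Lambda n}\big)\le3(K-1)d\log\big(1+2L_\mu R_T\sqrt{\Lambda n}\big),$$

because $2L_\mu\ge\sqrt2$ and $1+3x\le(1+x)^3$ for $x\ge0$.

Apply (2) at each net point with failure probability $\delta/N$. Moving to the nearest net point changes each metric by at most $1/\sqrt n$. Hence, with probability at least $1-\delta$,

$$\sup_{W\in\mathcal B}\mathrm{gap}(W)\le2\beta_n+\frac2{\sqrt n}+2\sqrt{\frac{2\log N}n}+2\sqrt{\frac{2\log(1/\delta)}n}\le\Delta_n(R_T,\delta).\tag{C.3}$$

The last inequality uses (4) and $2\sqrt3<4$.

**The sample inequality.** The coordinates of $Y-p_W$ sum to zero. For any witness $w$ and any $\|A\|_F\le B$, (1) and Cauchy–Schwarz therefore give

$$\begin{aligned}|P_n(F_{W,w})|&=\big|-\langle\nabla\widehat L(W),A\rangle_F+P_n\langle Y-p_W,\,Qw(p_W)-A\varphi\rangle\big|\\&\le B\|\nabla\widehat L(W)\|_F+\rho_S(W)\big(P_n\|Qw(p_W)-A\varphi\|_2^2\big)^{1/2}.\end{aligned}$$

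Take the infimum over $A$ and then the supremum over $w$. The resulting bound on $\widehat{\mathrm{psCE}}_m(W)$ holds for every sample, every $W$, and every $B$. Combining it with (C.3) at $W=W_t$ proves (5). Substituting (C.2) and $\rho_S\le\sqrt2$ proves (6). □
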